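# Moment constrained dividends with small volatility: consistent planning & dividend calendars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dividend problem with a bound $1/k$ on the expected discounted number of payments is studied for a Wiener process with positive drift, $k\le 1/3$ and small volatility. First, the associated intrapersonal game is solved by backward induction on fine time grids. The terminal conditions belong to a class containing the known stationary equilibrium. For an open and dense set of limiting terminal values, the solution does not approach that equilibrium. Instead, as the volatility vanishes and the horizon recedes, at any relative speed, dividends are paid along subsequences on deterministic, equally spaced dates. Second, the infinite horizon game in continuous time is shown to have strong equilibria with the same limit. In this limit they attain the precommitment value on every dividend date, which the stationary equilibrium does not.

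## 1 Introduction

Let the surplus of a company be
$$dX_t=\mu\,dt+\sigma\,dW_t-dD_t,\qquad \mu,\sigma>0,$$
where $W$ is a Wiener process and $D$ pays amounts $\zeta_i$ at times $\tau_i$ until the ruin time $\tau=\inf\{t:X_t\le0\}$. For a discount rate $r>0$ and a surplus $x$ at time $t$, put
$$J(t,x)=\mathbb E_{t,x}\sum_i e^{-r(\tau_i-t)}\zeta_i,\qquad R(t,x)=\mathbb E_{t,x}\sum_i e^{-r(\tau_i-t)}.$$
Christensen and Lindensjö [5] proposed to maximize $J$ subject to
$$R(t,x)\le 1/k.\tag{MC}$$
When (MC) is imposed anew at every time and state, the problem is time-inconsistent. They treated it as a game between the successive selves of the owner and found a stationary equilibrium, which pays a fixed amount whenever the surplus reaches a fixed barrier.

Two questions remain. Consistent planning in the sense of Strotz [16] means reasoning backwards from the future. Does such reasoning lead to the stationary equilibrium? Moreover, (MC) was introduced to obtain more realistic dividends, but actual dividends are paid on dates known in advance, not at hitting times. Can the constraint explain this?

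We answer both questions for $k\le1/3$ and small $\varepsilon=r\sigma^2/(2\mu^2)$.

- For generic terminal conditions in the class of Definition 2.2, backward induction on fine grids does not lead to the stationary equilibrium. As $\varepsilon\to0$ and the horizon recedes, it leads along subsequences to a *calendar*: deterministic payment dates with spacing $-\log(1-k)/r$. No relation between the horizon and $\varepsilon$ is needed (Theorem 3.1).
- The time-homogeneous, infinite horizon game of [5] has time-dependent strong equilibria with the same limit (Theorem 4.2).
- In this limit the calendar attains the precommitment value on each of its dates. The stationary equilibrium falls short of it, and each of its payments is followed by ruin with probability $1-(1-k)e^k>0$ (Corollary 4.3).

The mechanism is as follows. A payment is admissible only if the next one is either far away or unlikely to happen. In the stationary equilibrium every agent pays somewhat early, and makes this admissible by exposing the company to ruin. Under a calendar, a payment on the right date needs almost no such exposure, while an early payment needs enough to deter it. We show that backward induction generically eliminates competing dates until one per period is left, and that this configuration is stable.

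Section 2 sets up the game on a grid and describes its solution. Section 3 studies distant horizons and Section 4 the game in continuous time. Section 5 contains an example. The assumptions are discussed in Appendix A, and most proofs are in Appendix B.

### 1.1 Background and related literature

The unconstrained problem is solved in [14]. Periodic dividends have been studied with an exogenous schedule, either random [1] or deterministic [9]. Here the schedule is an outcome of the game.

Backward induction on a grid as the basis of consistent planning goes back to [12, 16]; see [17] for stochastic control. Equilibria under an expectation constraint are studied for stopping problems in [4], and a related dividend problem is treated in [15].

Cycles in time-homogeneous games are known from discrete time. They occur for sophisticated procrastinators [11] and in linear quadratic games [13]. The closest example is due to Nutz and Zhang [10], who construct a conditional stopping problem for a Markov chain that has only time-inhomogeneous equilibria. Stability of equilibria under strategy updating, as opposed to backward induction, is studied in [2, 6]. To our knowledge, it has not been shown before that consistent planning in a diffusion model generically selects a periodic regime over a stationary equilibrium.

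Two technical devices are borrowed: the path-switching argument of [8], and the stability of crossing times of semicontinuous barriers, familiar from the inverse first passage problem [3]. Standard facts on parabolic equations are used as in [7].

## 2 Model formulation and preliminaries

Measure time in units of $1/r$ and money in units of $\mu/r$. Then $\mu=r=1$, and the uncontrolled surplus has generator $\mathcal A=\varepsilon\partial_x^2+\partial_x$. Put
$$Q=kR,\qquad \beta=1-k,\qquad \Delta=-\log\beta,\qquad M=\beta\Delta/k .$$
Thus (MC) reads $Q\le1$, and a payment adds $k$ to $Q$.

**Assumption 2.1.** Throughout, $0<k\le1/3$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is sufficiently small and depends only on $k$. The mesh $h$ of any grid satisfies $0<h\le\varepsilon$.

In particular, $k<\Delta\le1.22k$ and $k/\beta^2\le3/4$. Let $\alpha'>0$ and $-\alpha<0$ be the roots of $\varepsilon z^2+z=1$. Then $\alpha'\to1$ as $\varepsilon\to0$, and $\alpha=1/\varepsilon+\alpha'$. Define
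$$\phi(x)=e^{-\alpha x},\qquad g(x)=e^{\alpha'x}-\phi(x),\qquad \psi(x)=1-e^{-x/\varepsilon}.$$
Here $\psi$ is the survival probability without dividends. With $P_sf(x)=\mathbb E_x[e^{-s}f(X_s);s<\tau]$ for the uncontrolled surplus, we have $P_sg=g$ and $P_s\psi=e^{-s}\psi$.

Define $\ell$ by $\alpha\phi(\ell)=7$ and let $\ell_1=\ell-\varepsilon$. Then $\ell\sim\varepsilon\log(1/\varepsilon)$ and $1-\psi(\ell_1)=O(\varepsilon)$.

Let $x^*$ be the inflection point of $g$, so that $x^*\to0$ as $\varepsilon\to0$. For $b\ge x^*$ put
$$J^b(x)=\frac{g(x\wedge b)}{g'(b)}+(x-b)^+,\qquad Q^b(x)=\frac{g(x\wedge b)}{g(b)}.\tag{2.1}$$
The unconstrained optimal value is $J^{x^*}$ [14]. By [5, Section 4], there is a unique pair $0<\underline x<x^*<\hat x$ with
$$g(\underline x)=\beta g(\hat x),\qquad \hat x-\underline x=k\,g(\hat x)/g'(\hat x),\tag{2.2}$$
and paying down to $\underline x$ whenever $X\ge\hat x$ is a strong equilibrium. We call it the *stationary equilibrium*. Its functions $J$ and $Q$ are given by (2.1) with $b=\hat x$.

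Backward induction must start from a value and a count of payments at the horizon. We use the following class, which is preserved by the induction.

**Definition 2.2.** A pair $(J,Q)$ of functions on $[0,\infty)$, with $J(0)=Q(0)=0$, $J$ Lipschitz and $0\le Q\le1$, is *regular* if:

- (R1) $J'$ is first nonincreasing and then nondecreasing;
- (R2) $J\le2g$ and $\max\{Q,\alpha\phi/7\}\le J'\le Q+3\alpha\phi$;
- (R3) $Q$ is nondecreasing and $dQ\ge\frac13(\alpha\phi-7)^+dx$.

A regular pair $(J_*,Q_*)$ is a *terminal pair* if $J_*\ge\psi/2$ and $Q_*\ge(\beta+\sqrt\varepsilon)\psi$.

Let $\mathcal J$ be the set of convex functions $j$ on $[0,\infty)$ with $\beta\le j(0)\le1$ and $\beta<j'\le1$, where $j'$ is the right derivative. Convergence $j_i\to j$ in $\mathcal J$ means pointwise convergence together with $j_i'(0)\to j'(0)$. Terminal pairs with $\varepsilon\to0$ have *profile* $j\in\mathcal J$ if
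$$J_*-\psi j\to0\ \text{ locally uniformly on }[0,\infty),\qquad \liminf\ \inf_{x>0}Q_*(x)/\psi(x)\ge j'(0).$$

**Lemma 2.3.**

(i) Every $j\in\mathcal J$ is the profile of some family of terminal pairs.

(ii) If $b\ge x^*$ and $b\to b_0\in[0,\Delta)$, then the pairs (2.1) are, for small $\varepsilon$, terminal pairs with profile $e^{(x\wedge b_0)-b_0}+(x-b_0)^+$.

(iii) $\hat x\to k$. Hence the stationary equilibrium has profile $\hat\jmath(x)=e^{(x\wedge k)-k}+(x-k)^+$.

**Definition 2.4 (Consistent plan).** Fix a horizon $T$ and a terminal pair $(J(T,\cdot),Q(T,\cdot))=(J_*,Q_*)$. Decisions are made on the *dates* $T-h,T-2h,\dots$. At date $t$ let
$$J^+=P_hJ(t+h,\cdot),\qquad Q^+=P_hQ(t+h,\cdot).$$
The agent at $(t,x)$ has two kinds of action:

- wait, which gives $(J,Q)=(J^+(x),Q^+(x))$;
- pay down to some $y\in[0,x)$ with $Q^+(y)\le\beta$, which gives $(J,Q)=(x-y+J^+(y),\,k+Q^+(y))$.

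The agent maximizes $J$ and pays when indifferent. Between dates, $J$ and $Q$ are propagated by $P_s$.

**Proposition 2.5.** The consistent plan exists and is unique. For every $t<T$ the pair $(J(t,\cdot),Q(t,\cdot))$ is regular, and $Q(t,\cdot)=\beta$ at a unique point $\underline x(t)\in(0,\ell_1)$. Put
$$m(t)=J(t,\underline x(t))-\underline x(t).$$
For each date $t$ there is a barrier $\bar x(t)>\ell$ such that the agent pays exactly when $x\ge\bar x(t)$, and then pays down to $\underline x(t)$. On dates,
$$J(t,x)\ge x+m(t)\ \text{ for }x\ge\underline x(t),\qquad (J,Q)(t,x)=(x+m(t),1)\ \text{ for }x\ge\bar x(t).\tag{2.3}$$

Thus a payment never lowers $J$ or $Q$. Along the uncontrolled surplus, $e^{-s}J(s,X_s)$ and $e^{-s}Q(s,X_s)$ are therefore supermartingales, and they are martingales up to the first payment.

**Definition 2.6 (Calendar).** For a phase $\theta$ let $\mathbb T_\theta=\theta+\Delta\mathbb Z$. Let $d=d(t)\in(0,\Delta]$ be the time from $t$ to the first point of $\mathbb T_\theta$ strictly after $t$, and put
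$$\mathsf J_\theta(t,x)=\max\{x+\beta(d+M),\ e^{-d}(x+d+M)\}.\tag{2.4}$$
Strategies with values $J_n$ *converge to the calendar* $\mathbb T_\theta$ if the following hold.

- (C1) $J_n\to\mathsf J_\theta$ locally uniformly on $\mathbb R\times(0,\infty)$.
- (C2) From any $(t,x)$ with $x>0$, and for each $i\ge2$, $\operatorname{dist}(\tau_i,\mathbb T_\theta)1_{\{\tau_i<\infty\}}\to0$ in probability.
- (C3) If $x>0$ and the second term in (2.4) is strictly the larger, then in probability
$$\tau_i\to t+d+(i-1)\Delta\quad(i\ge1),\qquad \zeta_1\to x+d,\qquad \zeta_i\to\Delta\quad(i\ge2).$$

The first term in (2.4) corresponds to one initial special dividend. In the situation of (C3), the probability of ruin in any bounded time interval tends to zero.

## 3 Consistent planning with a distant horizon

Put $\gamma=(\Delta-k)/24$.

**Theorem 3.1 (Consistent planning).** There is an open and dense set $\mathcal G\subset\mathcal J$, containing every $j$ with $j'(0)>e^{-\gamma}$, with the following property. Consider consistent plans with $\varepsilon_n\to0$, $h_n\le\varepsilon_n$ and $T_n\to\infty$, whose terminal pairs have a profile $j\in\mathcal G$. Then a subsequence converges to a calendar.

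Since $T_n$ may grow arbitrarily fast, the theorem also describes a fixed small $\varepsilon$. Around every time far enough from the horizon, the plan is close to a calendar whose phase does not depend on the history of the surplus.

The proof passes through a deterministic problem. For a sequence of plans put
$$v_n(t)=J_n(t,\ell),\qquad q_n(t)=Q_n(t,\ell).$$

**Proposition 3.2.** Let $\varepsilon_n\to0$. Suppose that either $T_n\to T=\infty$, or $T_n=T=0$ and the terminal pairs have profile $j$. Along a subsequence, $e^{-t}v_n(t)$ converges locally uniformly to a convex function $w$, called a *fluid limit*. Define
$$v=e^tw,\quad q=-e^tw'(t+),\quad S=t-\log q,\quad m=\beta v/q,\quad L_s(t)=e^{-s}(s-t+m(s)),$$
with $q(0)=j'(0)$ if $T=0$. Then:

(i) $\beta\le v,q\le1$. If $t_n\to t<T$, the limit points of $q_n(t_n)$ lie in $[q(t),q(t-)]$, and those of $m_n(t_n)$ lie in $[m(t-),m(t)]$. Moreover, $m_n(t_n)-\psi(\underline x_n(t_n))v(t)\to0$.

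(ii) If $t_n\to t<T$ and $\ell\le x_n\to x$, then
$$e^{-t}J_n(t_n,x_n)\to\max\Big\{j(x-t),\ \max_{t\le s\le T}e^{-s}(x+s-t+m(s))\Big\},\tag{3.1}$$
where the first term is omitted if $T=\infty$. For $x=0$ the limit is $w(t)$. If $T=0$, then $w(t)=j(-t)$ near $0$.

(iii) $L_s\le w$ everywhere. Call $s\in[t,T)$ *optimal for $t$* if $L_s(t)=w(t)$. Each of $S(t)$ and $S(t-)$ is optimal for $t$ if it is less than $T$.

The function $S$ is nondecreasing and right-continuous, with $t\le S(t)\le t+\Delta$. It gives the next dividend date of a company that has almost no cash at time $t$. The function $m$ is right-continuous and upper semicontinuous, and $k<\beta^2\le m\le v$.

The next result says that calendars attract.

**Lemma 3.3.** Let $w$ be a fluid limit.

(i) If $s$ is optimal for $t$, then $S(s)\ge t+\Delta+(s-t)/3$.

(ii) Let $a_0<T$, and define $a_{i+1}=\inf\{t:S(t)\ge a_i\}$ and $\delta_i=S(a_i-)-a_i$. If $\delta_0\le\gamma$, then
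$$\Delta-\delta_i\le a_i-a_{i+1}\le\Delta,\qquad \delta_{i+1}\le3\delta_0(1+6\gamma)^{-i}.$$

(iii) If $\delta_0=0$, then $a_i=a_0-i\Delta$ and $S=a_i$ on $[a_{i+1},a_i)$.

Define $\mathcal G$ as the set of $j\in\mathcal J$ such that every fluid limit with $T=0$ and profile $j$ has $q(t)>e^{-\gamma}$ for some $t<0$. Since $q(0-)=j'(0)$, it contains all $j$ with $j'(0)>e^{-\gamma}$.

**Lemma 3.4.** $\mathcal G$ is open and dense in $\mathcal J$.

**Lemma 3.5.** If $T=\infty$ and $S(t)=t+d(t)$ for some phase $\theta$, then the subsequence in Proposition 3.2 converges to the calendar $\mathbb T_\theta$.

*Proof (of Theorem 3.1).* Call $t$ *marked* for the $n$th plan if $q_n(t)\ge e^{-\gamma}$. Proposition 3.2(i) and Lemma 3.3(ii) give two facts along any subsequence with a fluid limit.

(a) If marked times converge to $a<T$, then $S(a-)-a\le\gamma$.

(b) If $S(a-)-a\le\gamma$ for some $a<T$, then some fixed $t<a-1$ is marked for all large $n$. Indeed, take a continuity point of $q$ just to the left of $a_i$, with $i$ large.

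We claim that there is an $N$ such that, for all large $n$:

1. some time in $[T_n-N,T_n-1]$ is marked;
2. whenever $t\le T_n-1$ is marked, so is some time in $[t-N,t-1]$.

If the first statement failed for every $N$, we could shift $T_n$ to $0$ and pass to a fluid limit along a failing subsequence. Then $j\in\mathcal G$ and (b) give a contradiction.

If the second failed for every $N$, at marked times $t_n$, pass to a subsequence along which $T_n-t_n$ converges in $[1,\infty]$. Shift $T_n$ to $0$ if this limit is finite, and shift $t_n$ to $0$ otherwise. Then (a) and (b) give a contradiction.

Hence, for large $n$, every closed interval of length $N$ before $T_n$ contains a marked time. Now take a fluid limit of the unshifted plans. By (a), there are arbitrarily large $a$ with $S(a-)-a\le\gamma$.

Fix $t_0$. Starting Lemma 3.3(ii) further and further in the future gives points $c_i\in[t_0,t_0+\Delta]$ with $S(c_i-)-c_i\to0$. The map $t\mapsto S(t-)$ is lower semicontinuous, so any limit point $c$ satisfies $S(c-)=c$. By Lemma 3.3(iii), $S(t)=t+d(t)$ for $t<c$, with phase $c$.

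Since $t_0$ is arbitrary, this holds on all of $\mathbb R$ with a single phase. Lemmas 3.4 and 3.5 complete the proof. ∎

## 4 Time-consistent solution in continuous time

We now remove the grid and the horizon. A *barrier strategy* consists of a continuous function $\underline x(\cdot)\ge0$ and a lower semicontinuous function $\bar x(\cdot)>\underline x(\cdot)$, possibly infinite. It pays down to $\underline x(t)$ whenever $X_t\ge\bar x(t)$.

**Definition 4.1.** A barrier strategy is a *strong equilibrium* if, for all $(t,x)$:

- (EqI) $Q(t,x)\le1$;
- (EqII′) $J(t,x)\ge\mathbb E_{t,x}[e^{-(\rho-t)}J(\rho,X_\rho);\rho<\tau]$ for the uncontrolled surplus and all bounded stopping times $\rho\ge t$;
- (EqIII) $J(t,x)\ge J(t,y)+x-y$ for all $y\in[0,x]$ with $Q(t,y)\le\beta$.

These are the conditions of [5] with time added to the state, except that (EqII′) allows all bounded delays rather than only short ones.

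**Theorem 4.2 (Calendar equilibria).** For every $\varepsilon\le\varepsilon_0$ there is a strong equilibrium $\mathcal E_\varepsilon$ such that the following holds. Every sequence $\varepsilon_n\to0$ has a subsequence along which $\mathcal E_{\varepsilon_n}$ converges to a calendar. In particular, $\mathcal E_\varepsilon$ depends on time for all small $\varepsilon$.

*Proof.* Fix $\varepsilon$. Take consistent plans with $h_n\to0$, $T_n\to\infty$ and the terminal pair (2.1) with $b=x^*$.

*The limit strategy.* In the strip $\mathbb R\times[0,\ell)$ no payments are made. There $J_n$ and $Q_n$ are bounded solutions of $\partial_tu+\mathcal Au=u$ that vanish at $x=0$. By parabolic estimates, a subsequence converges there locally uniformly, together with all derivatives.

By (R3), $\partial_xQ_n$ is bounded away from zero on $[0,\ell_1]$. Hence $\underline x_n\to\underline x$ and $m_n\to m$ locally uniformly, with continuous limits and $\underline x\le\ell_1$.

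Along a further subsequence, the closed payment regions $\Gamma_n$ converge in the sense of Kuratowski. The limit has the form $\Gamma=\{x\ge\bar x(t)\}$, with $\bar x\ge\ell$ lower semicontinuous. Let $\mathcal E_\varepsilon=(\underline x,\bar x)$.

*Its value and count.* Let $(t_n,x_n)\to(t,x)\notin\Gamma$, and drive all paths by the same Brownian increments, ignoring ruin for the moment. Let $\rho_n$ and $\rho$ be the hitting times of $\Gamma_n$ and $\Gamma$, and let $\rho'=\inf\{s>t:X_s>\bar x(s)\}$. Then
$$\rho\le\liminf\rho_n\le\limsup\rho_n\le\rho'.$$
The time $\rho'$ for the initial value $x$ is at most the time $\rho$ for the initial value $x-\eta$, for any $\eta>0$. Moreover, $\mathbb E_{t,x}e^{-(\rho-t)}$ is continuous off $\Gamma$, since it solves a parabolic equation there. Hence $\rho=\rho'$ a.s.

The ruin times converge as well. By (2.3), $(J_n,Q_n)(t_n,x_n)$ therefore converges to
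$$J(t,x)=\mathbb E[e^{-(\rho-t)}(X_\rho+m(\rho));\rho<\tau],\qquad Q(t,x)=\mathbb E[e^{-(\rho-t)};\rho<\tau].$$
On $\Gamma$ put $(J,Q)=(x+m(t),1)$. At $(t,\underline x(t))$ we have $Q=\beta$ and $J=\underline x(t)+m(t)$. Iterating over successive payments leaves a remainder of order $\beta^i$ after $i$ steps, so $J$ and $Q$ belong to $\mathcal E_\varepsilon$. This gives (EqI).

*The other two conditions.* The following properties pass to the limit:

- $Q(t,y)\le\beta$ only if $y\le\underline x(t)$;
- $J(t,x)-x$ increases on $[0,\ell)$;
- $J(t,x)\ge x+m(t)$ for $x\ge\underline x(t)$.

Together they give (EqIII).

Every $(t,x)$ is the limit of points at which $J_n$ converges to $J(t,x)$; on $\Gamma$, choose them in $\Gamma_n$. For dates $s_n\to s$ and $z_n\to z$ we have $\liminf J_n(s_n,z_n)\ge J(s,z)$; on $\Gamma$, this follows from (2.3). Round the stopping time in (EqII′) up to a date, and apply the supermartingale property of $J_n$ and Fatou's lemma. This gives (EqII′).

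*The limit $\varepsilon\to0$.* Given $\varepsilon_n\to0$, choose for each $n$ one of the plans above with horizon at least $2n$. Choose it so that its functions $m$ and $\psi(\underline x)$ are within $1/n$ of those of $\mathcal E_{\varepsilon_n}$ on $[-n,n]$.

These plans have profile $x+1\in\mathcal G$. By the proof of Theorem 3.1, a subsequence has a fluid limit with $S(t)=t+d(t)$. The assertions of Proposition 3.2(i) about $m_n$ and $\underline x_n$ then also hold for $\mathcal E_{\varepsilon_n}$.

The proofs of (3.1) for $T=\infty$ and of Lemma 3.5 use only these assertions, (2.3), the martingale and supermartingale properties, $\underline x_n<\ell\le\bar x_n$ and $Q_n(t,\underline x_n(t))=\beta$. They therefore apply to $\mathcal E_{\varepsilon_n}$. ∎

### 4.1 Comparison with the stationary and precommitment solutions

Let $V(x)$ be the precommitment value, that is, the supremum of $J(0,x)$ when (MC) is imposed only at $(0,x)$.

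**Corollary 4.3.**

(i) In the stationary equilibrium, the probability of ruin between one payment and the next tends to $1-\beta e^k>0$ as $\varepsilon\to0$.

(ii) $\mathsf J_\theta(t,x)>\hat\jmath(x)$ for all $t$ and all $0<x\le k$, that is, throughout the limiting continuation region of the stationary equilibrium.

(iii) For $x\ge\Delta$ and $t\in\mathbb T_\theta$,
$$\lim_{\varepsilon\to0}V(x)=\mathsf J_\theta(t,x)=x+M>x+\beta=\hat\jmath(x).$$

(iv) Fix a family of terminal pairs, indexed by $\varepsilon$, with profile in $\mathcal G$. For each sufficiently small fixed $\varepsilon$, no sequence of consistent plans with $T\to\infty$ has values converging locally uniformly to $J^{\hat x}$.

Under (C3) the surplus on each calendar date after the first tends to $\Delta$. So (iii) says that, in the limit, an agent who pays on such a date would gain nothing from the ability to commit. Since $\mathcal G$ is dense, (iv) applies to profiles arbitrarily close to that of the stationary equilibrium itself.

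## 5 An example

Suppose that the constraint expires at a distant time $T$. After $T$ the company follows the unconstrained optimal policy. Its infinitely many payments are booked as one full budget $1/k$ at the moment they begin.

This is the terminal pair (2.1) with $b=x^*$. Its profile is $x+1$, so Theorem 3.1 applies without any genericity condition. The limits as $\varepsilon\to0$, in units of $1/r$ and $\mu/r$, are as follows.

| | $k=0.05$ | $k=1/3$ |
|---|---|---|
| Calendar: spacing and dividend size $\Delta$ | 0.0513 | 0.405 |
| Stationary: spacing and dividend size $k$ | 0.0500 | 0.333 |
| Calendar: value just after a payment, $M$ | 0.9746 | 0.811 |
| Stationary: value just after a payment, $\beta$ | 0.9500 | 0.667 |
| Calendar: ruin probability per payment | 0 | 0 |
| Stationary: ruin probability per payment | 0.0013 | 0.070 |

For $r=0.05$ per year and $k=0.05$, the calendar pays about once a year. The unconstrained value with almost no cash is $1$. For small $k$, the calendar thus roughly halves the cost of the constraint, from $1-\beta=k$ to $1-M\approx k/2$.

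## Appendix A: Model discussion

The main content of (R2) is that $J'\approx Q$ away from the ruin level. This holds when an extra unit of cash leaves with the next dividend and that dividend exhausts the budget. It is true of the stationary equilibrium and, by Proposition 2.5, of every stage of the backward induction. Plain liquidation at the horizon, $J_*(x)=x$, is not covered.

Constant coefficients are used in the proof of Proposition 2.5. The bound $k\le1/3$ is used in Lemmas 3.3 and 3.4 and is not claimed to be sharp. We obtain no explicit threshold for $\varepsilon$, and we say nothing about large volatility. For fixed $\varepsilon>0$, the equilibria of Theorem 4.2 are shown to be close to a calendar, but not to be exactly periodic.

## Appendix B: Proofs

*Proof (of Lemma 2.3).* (i) Let $p=j'(0)$ where $\alpha\phi>1$, and $p=j'$ elsewhere. Define
$$J_*(0)=0,\qquad J_*'=p+j(0)(\alpha\phi-1)^+,\qquad Q_*=p\,(1-\phi).$$
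Then $J_*'$ first decreases and then increases, and $\beta\alpha\phi\le J_*'\le1+\alpha\phi\le2g'$. Further,
$$0\le J_*'-Q_*\le(1+\alpha)\phi,\qquad dQ_*\ge\beta\alpha\phi\,dx,\qquad Q_*\ge j'(0)\psi.$$
Finally, $\int_0^x(\alpha\phi-1)^+=\psi(x)+o(1)$ uniformly in $x$. All the requirements follow.

(ii) We have $g\ge\psi$ and $g-g'=\varepsilon g''$. Hence $1/2\le g'(b)\le g(b)\le3/2$, which also gives $b>\ell$.

On $[0,b]$ the function $(J^b)'-Q^b$ solves $\mathcal Au=u$, vanishes at $b$, and lies in $[0,3\alpha]$ at $0$. It therefore lies between $0$ and $3\alpha\phi$. The remaining requirements follow from $g'\ge\alpha\phi$ and (2.1).

(iii) Since $\hat x>x^*$, we have $1\le g(\hat x)/g'(\hat x)\le1/\alpha'$. Now use (2.2) and $\underline x<x^*\to0$. ∎

*Proof (of Proposition 2.5).* Put $G=\min\{1,g/g(\ell_1)\}$. We argue backwards over the dates and add $Q\ge\beta G$ to the induction hypothesis. This holds at $T$, because $G/\psi\le1+O(\ell)$ and $\ell=o(\sqrt\varepsilon)$. Constants $C$ do not depend on $\varepsilon$, $h$, $t$ or the terminal pair.

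Suppose that everything is proved on $[t_1,T]$, where $t_1$ is a date or $T$. Let $t\in[t_1-h,t_1)$. In Steps 1–4, $J(t,\cdot)$ and $Q(t,\cdot)$ denote the functions propagated from $t_1$ by $P_{t_1-t}$.

These functions, their $x$-derivatives and $\phi$ all solve $\partial_tu+\mathcal Au=u$. They can therefore be compared through their values at time $t_1$ and at $x=0$. Also, $J(t,\cdot)\ge P_{s-t}J(s,\cdot)$ for every later date $s$ and for $s=T$, and likewise for $Q$.

*Step 1: (R2).* Clearly $J\le2g$. We next show that $J\ge\psi/6$. If $T-t\le1$, this follows from $J_*\ge\psi/2$. Otherwise choose a date $s$ with $u=s-t\in[1/2,1]$. Paying everything is admissible, so $J(s,x)\ge x$, and
$$J(t,x)\ge e^{-u}\big(x+\mathbb E_x[u\wedge\tau]\big)\ge ue^{-u}\psi(x)\ge\psi(x)/6 .$$
These two bounds give $\alpha/7\le J_x(t,0)\le3\alpha$. Comparing $J_x$ and $J_x-Q$ with multiples of $\phi$ gives (R2).

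*Step 2: (R1).* By approximation, we may assume that $J(t_1,\cdot)$ has a bounded continuous second derivative. The equation gives $J_{xx}=-J_x/\varepsilon\le0$ at $x=0$.

Write $J_{xx}(t,x)=\mathbb E_{t,x}\Psi(Z)$, where $Z$ is the exit point from $[t,t_1)\times(0,\infty)$ and $\Psi$ includes the discount factor. Order the exit points first along $x=0$ by time, and then along time $t_1$ by $x$. In this order, $\Psi$ is first nonpositive and then nonnegative.

Run independent paths from $x_1<x_2$. If they meet before either exits, their exit points are exchangeable. Otherwise $Z_1\le Z_2$. Hence
$$\mathbb E\Psi^+(Z_1)\,\mathbb E\Psi^-(Z_2)\le\mathbb E\Psi^-(Z_1)\,\mathbb E\Psi^+(Z_2).$$
This excludes $J_{xx}(t,x_1)>0>J_{xx}(t,x_2)$, and (R1) follows.

*Step 3: $Q(t,\ell_1)>\beta$.* If $T-t\le2\varepsilon$, then
$$Q(t,\ell_1)\ge e^{-2\varepsilon}(\beta+\sqrt\varepsilon)\psi(\ell_1)>\beta.$$
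Otherwise choose a date $s$ with $u=s-t\in[\varepsilon,2\varepsilon]$, and suppose that $Q(t,\ell_1)\le\beta$.

Over the time $u$, the surplus moves by an amount of order $\varepsilon$. Since $P_ug=g$ and $\phi(\ell_1)=O(\varepsilon)$,
$$P_uG(\ell_1)=1-P_u\big[(g/g(\ell_1)-1)^+\big](\ell_1)\ge1-C\varepsilon .$$
Hence $P_u[Q(s,\cdot)-\beta G](\ell_1)\le C\varepsilon$, and the integrand is nonnegative.

Fix $N\ge0$. By Brownian scaling, the surplus started at $\ell_1$ survives and lies above $\ell+N\varepsilon$ after time $u$ with probability at least some $c_N>0$. Since $Q(s,\cdot)$ is monotone,
$$Q(s,\ell+N\varepsilon)\le\beta+C_N\varepsilon .\tag{B.1}$$
Put $y=\underline x(s)$ and $z=\alpha(\ell-y)$. By (R3) and (B.1) with $N=0$,
$$\frac7{3\alpha}(e^z-1-z)\le Q(s,\ell)-Q(s,y)\le C_0\varepsilon.$$
So $z$ is bounded, and $\phi(y)\le C\varepsilon$. Now (2.3), (R2) and (B.1) give
$$0\le\int_y^{\ell+N\varepsilon}\big(J_x(s,x)-1\big)\,dx\le3\phi(y)-(k-C_N\varepsilon)N\varepsilon\le\big(C-(k-C_N\varepsilon)N\big)\varepsilon ,$$
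with $C$ independent of $N$. This is false if we first take $N$ large and then $\varepsilon_0$ small.

*Step 4: (R3).* The semigroup $P_s$ preserves nonnegative nondecreasing functions. By Step 3 and the maximum principle on $[0,\ell_1]$, we obtain $Q\ge\beta G$. Thus $Q_x(t,0)\ge\alpha/3$. Comparing $Q_x$ with the subsolution $(\alpha\phi-7)/3$ gives (R3).

*Step 5: the decision at $t=t_1-h$.* By (R3) and Step 3, the admissible targets form an interval $[0,\underline x]$, with $0<\underline x<\ell_1$ and $Q^+(\underline x)=\beta$.

By (R2), $(J^+)'>1$ on $[0,\ell)$ and $\limsup_{x\to\infty}(J^+)'\le e^{-h}$. By (R1), the function $J^+(x)-x$ therefore increases up to some point beyond or at $\ell$, and then decreases strictly to $-\infty$. It returns to the level $m(t)$ at a unique point $\bar x>\ell$.

So the best target is $\underline x$, and the agent pays exactly when $x\ge\bar x$. This proves (2.3).

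The decision replaces $J'$ and $Q$ by $1$ on $[\bar x,\infty)$. This preserves (R1), since $(J^+)'(\bar x)<1$. It preserves $J\le2g$, since $2g'\ge1$. The remaining inequalities are clearly preserved. ∎

*Proof (of Proposition 3.2).* By (R2), for $\ell\le x\le x'$,
$$(x'-x)Q_n(t,x)\le J_n(t,x')-J_n(t,x)\le(x'-x)Q_n(t,x')+3\phi(\ell),\tag{B.2}$$
and $\phi(\ell)\to0$. In particular, $J_n(t,x)\le x+v_n(t)+o(1)$ for all $x\ge0$. Also $v_n\le2g(\ell)$ is bounded.

Started from $x\ge\ell$, the uncontrolled surplus survives with probability tending to one, and $\sup_s e^{-(s-t)}|X_s-x-(s-t)|\to0$ in $L^1$.

*Compactness.* Put $w_n=e^{-t}v_n$ and let $t<t'$. The supermartingale property and (B.2) give
$$w_n(t)\ge w_n(t')+(t'-t)e^{-t'}q_n(t')-o(1).\tag{B.3}$$
Here the event $X_{t'}<\ell$ is handled by (R2) and $\mathbb E\phi(X_{t'\wedge\tau})\le e^{t'-t}\phi(\ell)$.

By Itô's formula, the dividends paid in $[t,t')$ plus the surplus at $t'$, all discounted to time $0$, have mean at most $e^{-t}\ell+e^{-t}-e^{-t'}$. Hence
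$$w_n(t)\le w_n(t')+e^{-t}-e^{-t'}+o(1).\tag{B.4}$$
Both estimates are locally uniform. So a subsequence of $w_n$ converges locally uniformly to a continuous function $w$, and $w(0)=j(0)$ if $T=0$.

*Convexity.* Start from $(t,\ell)$, and let $\rho$ be the minimum of $t'$ and the first payment time. By the martingale property,
$$w_n(t)-(t'-t)e^{-t}q_n(t)=\mathbb E\big[e^{-\rho}\big(J_n-(t'-t)Q_n\big)(\rho,X_\rho);\rho<\tau\big].$$
On $\{\rho=t'\}$, the integrand is at most $w(t')+o(1)$ by (B.2). On $\{\rho<t'\}$ we have $Q_n=1$, so the integrand is at most $w(\rho)-e^{-\rho}(t'-\rho)+o(1)$. By (B.4), this is again at most $w(t')+o(1)$.

Together with (B.3), this shows the following. If $t_n\to t<T$ and $q_n(t_n)\to q^*$, then $-e^{-t}q^*$ is a subgradient of $w$ at $t$. Hence $w$ is convex and $q^*\in[q(t),q(t-)]$.

Since $\beta\le q_n\le1$, we get $\beta\le q\le1$. The function $v$ solves $v'=v-q$, and it is either bounded on $\mathbb R$ or satisfies $v(0)\in[\beta,1]$. Hence $\beta\le v\le1$.

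*The targets.* Start from $y_n=\underline x_n(t_n)$. No payment is made before the surplus leaves $(0,\ell)$. The exit time has mean at most $\ell$, and the exit is at $\ell$ with probability $\psi(y_n)/\psi(\ell)$. Therefore
$$m_n(t_n)=\psi(y_n)v(t)+o(1),\qquad \psi(y_n)q(t)-o(1)\le\beta\le\psi(y_n)q(t-)+o(1).$$
This proves (i).

If $T=0$, the supermartingale property and the definition of a profile also give
$$Q_n(t,\cdot)\ge e^{t}(j'(0)-o(1))\psi.\tag{B.5}$$
For $t_n\uparrow0$, the same exit argument, stopped at time $0$, yields $m_n(t_n)=\psi(y_n)j(0)+o(1)$. By (B.5), $\limsup m_n(t_n)\le m(0)$. Note also that (B.5) gives $q(s)\ge e^sj'(0)$, so $m$ is upper semicontinuous at $0$.

*Proof of (ii).* Stop at the first payment or at the horizon. The martingale property, (2.3) and the upper bounds on $m_n$ show that the upper limit in (3.1) is at most the right side.

For the lower bound, stop either at the horizon or at dates converging to a continuity point $s>t$ of $m$. By right-continuity of $m$, this covers every term except $s=T=0$.

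Suppose that $T=0$. Since $q(s)\ge e^sj'(0)$ and $j'(0)>\beta$, the difference $v-m$ is bounded away from zero near $0$. For $t$ near $0$, no $L_s(t)$ with $t\le s\le0$ can therefore reach $w(t)$. The bounds just proved give $w(t)=j(-t)$ there. Thus $m(0-)=m(0)$, and the remaining term is covered as well.

*Proof of (iii).* For $t\le s$, the inequality $L_s(t)\le w(t)$ is part of (ii). For $t>s$, it follows from $m\le v$ and $q\le1$.

At a point where $w$ is differentiable, the maximizing term in (3.1) with $x=0$ has slope $w'(t)=-e^{-S(t)}$. The slopes of $j(-\cdot)$ are at least $-1$. So if $S(t)<T$, the maximizing term is $L_{S(t)}$. For general $t$, take one-sided limits and use the upper semicontinuity of $m$. ∎

*Proof (of Lemma 3.3).* (i) Convexity gives $w(t)\ge w(s)+(s-t)e^{-s}q(s)$. Since $w(t)=L_s(t)$ and $q\ge\beta$, it follows that $v(s)-m(s)\le k(s-t)$.

Put $z=s+\Delta-S(s)\in[0,\Delta]$, so that $m(s)/v(s)=e^{-z}$. Then
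$$\tfrac34z\le1-e^{-z}\le k(s-t)/\beta\le\tfrac12(s-t).$$
Hence $z\le\frac23(s-t)$, which is the claim.

(ii) Put $b_i=S(a_i-)$. For $t<a_{i+1}$ we have $S(t)<a_i$, so (i) gives
$$t+\Delta+(S(t)-t)/3\le S(S(t))\le b_i.$$
Let $t\uparrow a_{i+1}$, and use also $a_i\le S(a_{i+1})\le a_{i+1}+\Delta$. We obtain
$$a_i-\Delta\le a_{i+1}\le b_i-\Delta,\qquad\delta_{i+1}\le3\delta_i .\tag{B.6}$$
If $\delta_i\le3\gamma$, then $b_{i+1}\le a_i-\Delta+4\delta_i<a_i$. In that case $S$ maps $[a_{i+1},b_{i+1}]$ into $[a_i,b_i]$, so
$$\omega_i:=S(b_{i+1})-S(a_{i+1})\le\delta_i .$$
Applying (i) with $t=a_{i+1}$ and $s=b_{i+1}$ gives $\delta_{i+1}\le3\omega_i$.

Assume now that $\delta_i\le3\gamma$ and $\omega_i\le\gamma$, which holds for $i=0$. Then $\delta_{i+1}\le3\gamma$ and $\delta_{i+2}\le9\gamma$. It suffices to show that $\omega_{i+1}\le\omega_i/(1+6\gamma)$.

Put $A=S(a_{i+2})$, $B=S(b_{i+2})$ and $\omega=B-A=\omega_{i+1}$. Both $A$ and $B$ lie in $[a_{i+1},b_{i+1}]$. By (B.6),
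$$x:=A-b_{i+2}\ge\Delta-\delta_{i+1}-\delta_{i+2}\ge k+12\gamma .$$
Since $B$ is optimal for $b_{i+2}$, we have $L_A(b_{i+2})\le L_B(b_{i+2})$. Hence
$$e^\omega m(A)\le m(B)+(1-x)\omega .$$
By convexity of $w$,
$$e^\omega v(A)\ge v(B)+\omega q(B)=\frac{q(B)}\beta\big(m(B)+\beta\omega\big).$$
Divide the first inequality by the second and use $m/v=\beta/q$:
$$e^{\omega-(S(B)-S(A))}=\frac{q(B)}{q(A)}\le1-\frac{(x-k)\omega}{m(B)+\beta\omega}\le1-6\gamma\omega .$$
Thus $(1+6\gamma)\omega\le S(B)-S(A)\le\omega_i$, as required.

(iii) By (ii), all $\delta_i$ vanish. On $[a_{i+1},a_i)$ we have $a_i\le S\le b_i=a_i$. ∎

*Proof (of Lemma 3.4).* *Openness.* Let $j_i\notin\mathcal G$ and $j_i\to j$. Each $j_i$ has a fluid limit with $q\le e^{-\gamma}$ on $(-\infty,0)$. A subsequence of these convex functions converges, and the limit satisfies the same bound. By a diagonal argument, the limit is a fluid limit with profile $j$. So $j\notin\mathcal G$.

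*Density.* Identify a point $(s,m)\in\mathbb R^2$ with the line $t\mapsto e^{-s}(s+m-t)$. Consider profiles for which $j(-\cdot)$ is the maximum of finitely many such lines, called *terminal lines*.

Every element of $\mathcal J$ is a limit of such profiles for which $\beta<j(0)<1$, all slopes lie in $(\beta,1)$, and exactly one line is maximal at $0$. To see this, first make the bounds strict, and then take tangents, including the one at $0$. Near such a profile, $j\in\mathcal J$ depends continuously on the lines.

It therefore suffices to show that, for Lebesgue almost every choice of terminal lines, every fluid limit has a time $t<0$ with $S(t-)=t$. At such a time $q(t-)=1$, so $j\in\mathcal G$.

*Step 1: $w$ is piecewise linear.* On an open interval where $w$ is linear, $m'=-\beta$. Hence
$$\partial_sL_s(t)=ke^{-s}-L_s(t).$$
This is negative if $s\ge t$ and $L_s(t)=w(t)\ge\beta e^{-t}$. Since $L_s\le w$ for all $s$, no point $s$ of such an interval is optimal for any $t$. For the same reason $L_0(t)<w(t)$ for $t<0$, because $w$ is linear just to the left of $0$.

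If $S(t_0)\ge0$, then $w$ is a maximum of terminal lines on $[t_0,0]$. Suppose instead that $S(t_0)<0$ and that $w$ has finitely many linear pieces on $[S(t_0),0]$. Then on $[t_0,0]$ it is a maximum of finitely many lines: terminal lines, $L_{S(t_0)}$, and the lines $L_s$ at kinks $s>S(t_0)$.

By Lemma 3.3(i), the iterates of $S$ starting from any $t_0$ reach $[0,\infty)$. So $w$ is piecewise linear. Each piece is a terminal line or a line $L_s$ with $s$ a kink.

*Step 2: a recursion.* Number the pieces $\Lambda_1,\Lambda_2,\dots$ from right to left. There are infinitely many, since $S(t)\le t+\Delta$. Let $t_i$ be the kink between $\Lambda_i=(s,m)$ and $\Lambda_{i+1}=(s',m')$. By the definition of $m(\cdot)$,
$$L_{t_i}=F(\Lambda_i,\Lambda_{i+1}):=(t,\hat m),\qquad\hat m=\beta(s+m-t),$$
where $t$ is the intersection point of the two lines.

Suppose that $S(t_i-)>t_i$ for all $i$. Let $\mathcal L_i$ list those of the pieces $\Lambda_i,\Lambda_{i+1},\dots$ that are terminal or equal to some $L_{t_l}$ with $l<i$. By the ordering of the slopes, it is an initial segment. By our supposition, it contains both $\Lambda_i$ and $\Lambda_{i+1}$.

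The list $\mathcal L_{i+1}$ is obtained from $\mathcal L_i$ by the map
$$\Phi(\Lambda^1,\dots,\Lambda^p)=\big(\Lambda^2,\dots,\Lambda^p,F(\Lambda^1,\Lambda^2)\big),$$
followed by deletion of the last entry if that line is never a piece of $w$. The length of the list is thus nonincreasing and eventually equal to a constant $p\ge2$.

*Step 3: $\Phi$ expands volume.* With $(s',m')$ fixed and $z=s'+m'-t>0$, the map $F$ has the smooth inverse
$$s=s'+\log\frac{\hat m}{\beta z},\qquad s+m=t+\hat m/\beta .$$
The Jacobian of this inverse is
$$\frac1{\beta z}-\frac1{\hat m}=\frac{e^{s-s'}-1}{\hat m}.$$
At a kink we have $t\le s'<s\le t+\Delta$ and $\hat m=\beta e^{s-t}v(t)$. So the Jacobian is positive and at most
$$\frac{1-e^{-\Delta}}{\beta v(t)}\le\frac k{\beta^2}\le\frac34.$$

The map $\Phi$ commutes with a common shift of all $s$-coordinates. It therefore acts on the quotient by these shifts, with the same Jacobian. In the quotient, let $E$ be the Borel set of $p$-tuples all of whose iterates satisfy:

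- consecutive $s$-coordinates decrease by an amount in $(0,\Delta]$;
- all $m$-coordinates lie in $(0,1]$;
- the inverse Jacobian above lies in $(0,3/4]$.

Then $E$ is bounded and $\Phi(E)\subset E$. Hence its Lebesgue measure satisfies
$$|E|\le\tfrac34|\Phi(E)|\le\tfrac34|E|,$$
so $|E|=0$.

For large $i$, the list $\mathcal L_i$ lies in $E$. It is obtained from the terminal lines by one of countably many compositions of coordinate projections and local diffeomorphisms. Preimages of null sets under such maps are null. The supposition of Step 2 can therefore hold only for a null set of terminal lines. ∎

*Proof (of Lemma 3.5).* Here $q=e^{-d}$. Since $M=\beta(\Delta+M)$, the bounded solution of $v'=v-q$ is $v=e^{-d}(d+M)$. Thus $m=\beta(d+M)$, and $m=v=M$ on $\mathbb T_\theta$.

Consider $e^{-s}(x+s-t+m(s))$ as a function of $s\ge t$. Between calendar dates it decreases strictly, since $m'=-\beta$ and $m>k$. From one calendar date $s>t$ to the next it decreases strictly as well, since $\beta(z+\Delta+M)<z+M$ for $z>0$.

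So its maximizers lie in $\{t,t+d\}$, and (3.1) gives (C1). For $x=0$, the point $t$ is a maximizer only if $t\in\mathbb T_\theta$.

Let $t_n\to t$ and $\ell\le x_n\to x$. We have
$$e^{-t_n}J_n(t_n,x_n)=\mathbb E\big[e^{-\tau_1}(X_{\tau_1}+m_n(\tau_1));\tau_1<\tau\big],$$
and this converges to the maximum in (3.1). Since $\limsup m_n(s_n)\le m(s)$ whenever $s_n\to s$, the time $\tau_1$ concentrates on the maximizers. Moreover, $m_n(\tau_1)$ approaches the value of $m$ at the corresponding maximizer.

After any payment, the surplus is either ruined or returns to $\ell$, in a time of mean at most $\ell$ and without a further payment. The case $x=0$ therefore gives (C2) by induction.

In the situation of (C3), we get $\tau_1\to a:=t+d$ and $m_n(\tau_1)\to M=v(a)$. By Proposition 3.2(i), $\psi(\underline x_n(\tau_1))\to1$. So the company survives the payment with probability tending to one.

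The next payment then concentrates on $\{a,a+\Delta\}$, again with $m_n(\tau_2)\to M$. But
$$\mathbb E\big[e^{-(\tau_2-\tau_1)}\mid\mathcal F_{\tau_1}\big]=\beta=e^{-\Delta}$$
on $\{\tau_1<\infty\}$, so the weight on $a$ vanishes. Induction gives the dates in (C3). The sizes follow from $\underline x_n\le\ell\to0$. ∎

*Proof (of Corollary 4.3).* (i) The probability of reaching the next payment is $\psi(\underline x)/\psi(\hat x)$. Since $g/\psi\to1$ uniformly on $(0,x^*]$, (2.2) and Lemma 2.3(iii) show that it tends to $\beta e^k$.

(ii) The function $e^{-d}(d+M)$ equals $M$ at both ends of $[0,\Delta]$ and has no interior minimum. Hence $\mathsf J_\theta(t,x)\ge M+\beta x$. Further,
$$M=\frac{\Delta}{e^\Delta-1}\ge1-\frac\Delta2\ge1-0.61k.$$
Thus $M>e^{-k}=\hat\jmath(0)$ and $M+\beta k>1=\hat\jmath(k)$. The claim follows from the convexity of $\hat\jmath$.

(iii) We use the Lagrangian bound of [5]. Let $H(x)=e^{(x\wedge\Delta)-\Delta}+(x-\Delta)^+$ and $c=\Delta-k$. Then $H\ge0$, $\mathcal AH-H\le\varepsilon$, and $H(x)-H(y)\ge x-y-c$ for $y\le x$.

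Itô's formula gives $J-cR\le H+\varepsilon$ for every strategy. For $x\ge\Delta$, it follows that
$$V(x)\le H(x)+c/k+\varepsilon=x+M+\varepsilon .$$
The equilibria of Theorem 4.2, started on a calendar date, give the matching lower bound. Finally, $M>\beta$ because $\Delta>k$.

(iv) Otherwise, a diagonal argument gives plans as in Theorem 3.1 whose values converge to $\hat\jmath$. This contradicts (C1) and (ii). ∎
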